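# OBSTRUCTIONS IN FIXED DIMENSION TO EXPLICIT NONEXPANSIVE PREDICTORS FOR LIPSCHITZIAN PSEUDOCONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit Mann step turns a Lipschitzian pseudocontraction $S$ of a real Hilbert space into a nonexpansive mapping with the same fixed points. We ask whether a deterministic procedure with finitely many evaluations of $S$ per input can do this for all $\ell$-Lipschitzian pseudocontractions, where $\ell>1$. The procedure need not be linear, continuous or measurable. In dimension at least two, it cannot commute with translations. In dimension at least three, it cannot be local: at some inputs of norm at most $R$, with residual in any prescribed interval $[a,b]$, $0<a<b$, it must evaluate $S$ at a distance of order at least $R$. This order is attained in finite dimensions. In dimension at least three we also prove that, if the residual of the new mapping is bounded away from zero at inputs with residual in $[a,b]$, then the number of evaluations at these inputs is unbounded.

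**Keywords.** Pseudocontractive mapping; Implicit Mann step; Nonexpansive mapping; Oracle lower bound.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J25.

## 1. INTRODUCTION-PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $B(x,r)$ is a closed ball and $P_C$ is a metric projection. A mapping $S:H\to H$ is pseudocontractive if $I-S$ is monotone. Its *residual* at $x$ is $\|x-Sx\|$. We fix $\ell>1$ and write $\mathcal P_\ell$ for the class of $\ell$-Lipschitzian pseudocontractions of $H$.

In 2019, Ceng [4] solved a split variational inclusion over the common fixed points of a sequence in $\mathcal P_\ell$. His viscosity algorithm uses the implicit predictor
$$u=\gamma x+(1-\gamma)Su,\qquad 0<\gamma<1. \tag{1.1}$$
The proof depends on the fact that $x\mapsto u$ is nonexpansive with fixed-point set $\mathrm{Fix}(S)$. For $\gamma=\frac12$, this mapping is $\overline S=(2I-S)^{-1}$; see Martin [11]. Its construction commutes with translations, the value $\overline Sx$ depends only on the restriction of $S$ to $B(x,\|x-Sx\|)$, and
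$$\|x-\overline Sx\|\ge \|x-Sx\|/(2+\ell).$$

Ceng regards the passage from nonexpansive to pseudocontractive constraints as essential [4, Remark 2.1]. This suggests the following question. *Must an equation be solved, or can a nonexpansive substitute for $S$ be computed from finitely many values of $S$?*

In 1967, Browder and Petryshyn [1] showed that one evaluation suffices for strict pseudocontractions. For $\mathcal P_\ell$, the two-evaluation mappings of Ishikawa [8] and Korpelevich [10], with suitable steps, do not increase the distance to a fixed point. In 2022, Gorbunov, Loizou and Gidel [7] proved that the extragradient and optimistic gradient mappings nevertheless fail to be nonexpansive in general. For Runge–Kutta methods, the classical contractivity criterion of Burrage and Butcher [2] and Crouzeix [5] excludes consistent explicit methods; see also [14]. Ryu [15] proved impossibility theorems for a class of resolvent splittings. All these negative results concern formulas of a prescribed algebraic form. We impose no such form.

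**Definition 1.1.** A *procedure* is any function which, given $x$ and a finite list of previous answers, either names a point $y$, to be answered by $Sy$, or stops with an output $\Phi_Sx$. It is an *explicit nonexpansive predictor*, briefly a *predictor*, if it stops for all $S\in\mathcal P_\ell$ and $x\in H$, and if
$$\Phi_S\text{ is nonexpansive and }\mathrm{Fix}(\Phi_S)=\mathrm{Fix}(S)\quad\text{whenever }\mathrm{Fix}(S)\ne\emptyset .$$

Fix arbitrary numbers $0<a<b$. A pair $(S,x)$ is *moderate* if $S\in\mathcal P_\ell$, $\mathrm{Fix}(S)\neq\emptyset$ and $a\le\|x-Sx\|\le b$. The *reach* $\varrho(R)\in[0,\infty]$ is the supremum of $\|y-x\|$ over all points $y$ named in runs on moderate pairs with $\|x\|\le R$.

We prove that no predictor commutes with translations if $\dim H\ge2$. If $\dim H\ge3$, the reach must grow at least linearly, and this is sharp in finite dimensions. If $\dim H\ge 3$ and $\|x-\Phi_Sx\|$ has a positive lower bound on moderate pairs, the number of evaluations on these pairs is unbounded.

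The main idea is that slightly bending a cylindrical monotone operator forces a local predictor to commute with translations of the cross-section. We also use the resisting-oracle method of Nemirovsky and Yudin [13], a logarithmic cutoff in the spirit of John [9], and the existence of invariant means on abelian groups [6]. The remainder of this section develops these tools.

For a Lipschitz mapping $g$ of $\mathbb R^d$, we write $\nabla g\ge\mu$ if $\langle\nabla g(y)h,h\rangle\ge\mu\|h\|^2$ for all $h$ and almost all $y$ in the set considered. On open convex sets, this is equivalent to monotonicity with modulus $\mu$. For $B=B(c,r)$, the mapping $\Pi_B:=I-P_B$ is monotone and nonexpansive. It vanishes on $B$, and $\nabla\Pi_B(y)\ge1-r/\|y-c\|$ outside $B$.

**Lemma 1.1.** *Let $g_0,g_1$ be Lipschitz, let $r,\varepsilon>0$, and suppose that $\|g_0y-g_1y\|\le C\|y-c\|$ for $\|y-c\|\ge r$. There is a pointwise convex combination $g$ of $g_0,g_1$ that equals $g_0$ on $B(c,r)$ and $g_1$ outside $B(c,re^{1/\varepsilon})$. In between, $\nabla g$ differs from a convex combination of $\nabla g_0,\nabla g_1$ by at most $C\varepsilon$.*

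*Proof.* Apply the product rule to $g=\chi g_0+(1-\chi)g_1$, where $\chi(y)=\min\{1,(1-\varepsilon\log(\|y-c\|/r))_+\}$. □

Put $L=(\ell-1)/8$ and choose $a<a'<b'<b$. Let $U\subset\mathbb R^2$ be an open disc, with center $w_0$, such that $a'<\|w\|<b'$ and $\langle w,w_0\rangle>0$ on $\overline U$. Let $\mathcal G$ be the class of monotone $L$-Lipschitzian mappings $g:\mathbb R^2\to\overline U$, and write $g_t=g(\cdot+t)$.

For compact $\Sigma$, let $\mathcal G(\Sigma)$ consist of those $g\in\mathcal G$ that satisfy $\operatorname{Lip}g<L$ and $\overline{g(\mathbb R^2)}\subset U$ and are strongly monotone near each point outside $\Sigma$. Compactness gives the following property.

**(P)** If $g\in\mathcal G(\Sigma)$ and $C$ is a compact set disjoint from $\Sigma$, then $g+h\in\mathcal G(\Sigma)$ for every $h$ supported in $C$ with sufficiently small Lipschitz constant.

In particular, for $y\notin\Sigma$, an arbitrarily small change near $y$ makes $g(y)$ rational.

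An *$r$-model* is a monotone $L/2$-Lipschitzian mapping $m$ of $\mathbb R^2$ with $m(0)=0$ and $\nabla m\ge L/16$ outside $B(0,r/2)$.

**Lemma 1.2.** *Let $g\in\mathcal G(\Sigma)$ and $B(y,\rho)\cap\Sigma=\emptyset$. There is $r_0>0$ such that, for every $r\le r_0$ and every $r$-model $m$, one can change $g$ inside $B(y,\rho)$, by at most $2L\rho$, into a member of $\mathcal G(\Sigma\cup B(y,r/2))$ equal to $g(y)+m(\cdot-y)$ on $B(y,r)$. One $r_0$ serves for finitely many disjoint discs and all convex combinations of two given mappings $g$.*

*Proof.* Choose $0<\eta\le L/16$ such that $\operatorname{Lip}g\le L-\eta$, $\nabla g\ge\eta$ near $B(y,\rho)$, and $\operatorname{dist}(g(\mathbb R^2),\partial U)\ge\eta$. Put $\varepsilon=\eta/(4L)$ and take $r_0e^{1/\varepsilon}<\min\{\rho,\varepsilon\}$. Apply Lemma 1.1 to $g(y)+m(\cdot-y)$ and $g$, with $C=2L$. The error in the derivative and the change in the values are both at most $\eta/2$. The conditions on $\eta$ are preserved by convex combinations, and changes in disjoint discs do not interact. □

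The model $\frac L4\Pi_{B(0,r/4)}$ makes $g$ constant near $y$. We call this *flattening* at $y$.

A mapping $g$ *fits* a list $((y_i,w_i))_{i\le j}$ if $g(y_i)=w_i$ for all $i$. It *fits flatly* if $g\equiv w_i$ near each $y_i$. A *record* is a finite list, with distinct $y_i\in\mathbb R^2$ and with $w_i\in\mathbb Q^2$, that is fitted by a member of $\mathcal G(\emptyset)$. Every record has a flat fit in $\mathcal G$.

A *decision tree* is a tree of records, rooted at the empty record, with no infinite branch. Each node $\tau$ that is not a leaf has a query point $y$ not occurring in $\tau$, and its children are all the records $(\tau,(y,w))$. Such a tree is countable. It *computes* $F:\mathcal G\to\mathbb R^2$ if $F$ is constant on the flat fits of each leaf. This constant is the *value* of the leaf.

Finally, we fix a countable set $\mathcal G_0\subset\mathcal G$ as follows. For each finite list of rational discs and rational vectors, select a member of $\mathcal G$ taking these constant values on these discs, if one exists. Then close the selection under rational translations.

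**Lemma 1.3.** *Suppose that a decision tree computes $F:\mathcal G\to\mathbb R^2$ and that*

(i) *$\|F(g_t)-F(g)\|^2\le\langle F(g_t)-F(g),t\rangle$ for all $g\in\mathcal G_0$ and $t\in\mathbb Q^2$;*

(ii) *$\langle F(g),z\rangle\ge0$ whenever $g\in\mathcal G$ and $\inf_y\langle g(y),z\rangle>0$.*

*Then $F(g)=0$ for some $g\in\mathcal G$.*

*Proof.* Call a node settled if all leaves descending from it have the same value. We first claim that the root is settled. Otherwise, since there is no infinite branch, some unsettled node $((y_i,w_i))_{i<j}$ has only settled children. Let $y_j$ be its query point, and let $\phi(w)$ be the common value below the child with answer $w$. We obtain a contradiction by showing that $\phi$ is constant.

Take two children and a fit in $\mathcal G(\emptyset)$ for each. Rational convex combinations of these fits join the children by a chain in which consecutive answers $w,w+\beta$ are as close as we wish. It suffices to prove $\phi(w+\beta)=\phi(w)$. Choose $t$ with
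$$\|t\|=4\|\beta\|/L,\qquad\langle\beta,t\rangle>0, \tag{1.2}$$
not parallel to the difference of any two distinct query points of the tree. Such vectors are dense in the half-circle (1.2).

Choose closed discs $B_1=B(0,2\|t\|),B_2,\dots$ whose interiors contain $[0,t]$ and whose intersection is $[0,t]$. Put
$$m=\frac L4\sum_{n\ge1}2^{-n}\Pi_{B_n}. \tag{1.3}$$
This mapping vanishes on $[0,t]$ and is strongly monotone near every other point. Let $M$ be multiplication by the complex number $\beta/t$. Then $M$ is strongly monotone, $Mt=\beta$ and $\|M\|=L/4$. Both $m$ and $m+M$ are $8\|t\|$-models.

For small $\beta$, Lemma 1.2 allows us to insert $m$ at each $y_i$, $i<j$, and $m+M$ at $y_j$. We obtain
$$g\in\mathcal G(\Sigma),\qquad\Sigma=\bigcup_{i<j}[y_i,y_i+t],$$
such that $g$ fits the child with answer $w$ and $g_t$ fits the child with answer $w+\beta$.

Now descend from the first child using $g$, and then from the second child using $g_t$. A new query $y$ requires the value of $g$ at $y$ or at $y+t$, respectively. By the choice of $t$, this point lies outside $\Sigma$ and has not been used in either descent. By (P), we can make the value rational without changing $g$ near $\Sigma$ or at the points already used.

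Each extended list is a record. Indeed, for the first descent, take a compactly supported Lipschitz mapping $h$ that equals $y-y_i$ near the $i$th segment of $\Sigma$ and vanishes at the other points of the list. For small $\varepsilon>0$, the mapping $g+\varepsilon h$ belongs to $\mathcal G(\emptyset)$ and fits the list. For the second descent, use $y-y_i-t$ and translate. Hence both descents end at leaves.

Next, we make the fits flat. Near the $i$th segment we still have $g=w_i+m(\cdot-y_i)$. Take a Lipschitz cutoff that equals $1$ near this segment and is supported in that neighborhood, away from all other points used. Subtract from $g$ this cutoff times the translate of the tail $n>N$ of (1.3). Where the cutoff equals $1$, the result is monotone, and it is constant near the segment. On the rest of the support, strong monotonicity survives for large $N$, since the tail tends to zero in Lipschitz norm. The strict bounds on the Lipschitz constant and the range also survive. Flatten at the remaining points by Lemma 1.2.

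Thus $g$ and $g_t$ fit the two leaves flatly. This remains true if $g$ is replaced by a suitable member of $\mathcal G_0$ and $t$ by any sufficiently close rational vector. By (i) and passage to the limit,
$$\|\phi(w+\beta)-\phi(w)\|^2\le\langle\phi(w+\beta)-\phi(w),t\rangle .$$
Let $t$ tend to each of the two opposite endpoints of (1.2), and add the resulting inequalities. We get $\phi(w+\beta)=\phi(w)$, which proves the claim.

Finally, let $v$ be the common value of all leaves. Let $w\in U$ and $\langle w,z\rangle>0$. For small $\varepsilon>0$, the mapping $g(y)=w+\varepsilon y/\sqrt{1+\|y\|^2}$ lies in $\mathcal G(\emptyset)$ and satisfies $\inf\langle g,z\rangle>0$. Descend from the root using (P), and then flatten, with changes small enough to preserve this inequality. By (ii), $\langle v,z\rangle\ge0$. Hence $v$ is a nonnegative multiple of every $w\in U$, and so $v=0$. □

Let $V\subset H$ be a subspace of dimension two or three. Let $\mathcal M$ be the class of monotone $3L$-Lipschitzian self-mappings of $V$. A *rule* assigns a vector $D_Tx\in V$ to every $T\in\mathcal M$ and $x\in V$ with $a'\le\|Tx\|\le b'$, subject to the following conditions.

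(D1) $\|D_Tx-D_Tx'\|^2\le\langle D_Tx-D_Tx',x-x'\rangle$.

(D2) $\langle D_Tx,x-p\rangle\ge0$ whenever $Tp=0$.

(D3) Each $(T,x)$ has a finite *radius* $R$, meaning that $D_{T'}x=D_Tx$ whenever $T'\in\mathcal M$ agrees with $T$ on $B(x,R)$.

Given a predictor and a monotone $8L$-Lipschitzian $T:V\to V$, put
$$S=I-TP_V\in\mathcal P_\ell,\qquad D_Tx=\tfrac12(x-\Phi_Sx),\quad x\in V. \tag{1.4}$$
We regard each evaluation of $S$ at $y$ as an evaluation of $T$ at $P_Vy$.

**Lemma 1.4.** *If $T$ has a zero or belongs to $\mathcal M$, then (1.4) defines a firmly nonexpansive mapping $D_T:V\to V$ with the same zeros as $T$. In particular, (1.4) gives a rule that never vanishes. Every run for $T\in\mathcal M$ is also a run for a mapping that has a zero and the same residual at the input.*

*Proof.* If $Tp=0$, then $\frac12(I-\Phi_S)$ is firmly nonexpansive and vanishes on $p+V^\perp$. Monotonicity forces its values into $V$. For $T\in\mathcal M$, any finitely many runs are unchanged when $T$ is replaced by $T+L\Pi_{B(0,R)}$ with $R$ large. This mapping is coercive and therefore has a zero. □

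**Lemma 1.5.** *Let $D$ be a rule. Let $T$ be bounded, monotone and $2L$-Lipschitzian, with $\inf_y\langle Ty,z\rangle>0$. Then $\langle D_Tx,z\rangle\ge0$ wherever $D_Tx$ is defined.*

*Proof.* Let $R$ be a radius for $(T,x)$. For large $N$, put $p=x-Nz$, $w=Tp$ and
$$T'y=Ty-\frac{(\langle w,x-y\rangle-R\|w\|)_+}{N\langle w,z\rangle-R\|w\|}\,w .$$
The difference $T'-T$ is monotone, vanishes on $B(x,R)$ and has Lipschitz constant $O(1/N)$. Since $T'p=0$, conditions (D2) and (D3) give $N\langle D_Tx,z\rangle\ge0$. □

Now let $V=\mathbb R\times\mathbb R^2$. For $g\in\mathcal G$ and small $\alpha\in\mathbb R^2$, define the *cylinder*
$$C_{\alpha,g}(s,u)=\big(-\langle\alpha,g(u-s\alpha)\rangle,\ g(u-s\alpha)\big).$$
It is monotone and $2L$-Lipschitzian, and its values have norm in $[a',b']$. The *test* $(x,\alpha)$ is the pair $(C_{\alpha,g}(\cdot-x),x)$. Write $d_g(x,\alpha)$ for the vector that a given rule assigns to it.

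Apply Lemma 1.5 with $z=(0,w_0)+\lambda(1,\alpha)$ for all real $\lambda$, and then use (D1). This gives
$$d_g(x,\alpha)\perp(1,\alpha),\qquad d_g(x+\lambda(1,\alpha),\alpha)=d_g(x,\alpha). \tag{1.5}$$
Define $F$ by $d_g(0,0)=(0,F(g))$. Let $K$ be the nonempty open cone of all $t$ such that $\langle t,w\rangle<0$ for every $w\in\overline U$.

**Lemma 1.6.** *Let $D$ be a rule on $\mathbb R^3$. Suppose that, for all $g\in\mathcal G_0$, $u\in\mathbb Q^2$ and $t\in K\cap\mathbb Q^2$, there are $R,W\ge1$, with $R/W$ arbitrarily small, such that $R$ is a radius for the four tests*
$$\big(x-(R+1)(1,0),\,0\big),\quad\big(x+(R+1)(1,\alpha),\,\alpha\big),\qquad x\in\{(0,u),(W,u+t)\}, \tag{1.6}$$
*where $\alpha=t/W$. Then $F$ satisfies conditions (i) and (ii) of Lemma 1.3.*

*Proof.* Condition (ii) follows from Lemma 1.5. To prove (i), let $\psi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. Put $q(s,v)=v-\psi(s)\alpha$ and define the bent cylinder
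$$Ty=\nabla q(y)^*g(q(y)).$$
Since $\psi$ is convex and $\langle g,\alpha\rangle<0$, we have
$$\langle Ty,y'-y\rangle\le\langle g(q(y)),q(y')-q(y)\rangle .$$
Exchanging $y,y'$ and adding shows that $T$ is monotone. Its Lipschitz constant is at most $(1+\|\alpha\|^2)L+b'\|\alpha\|/2$, so $T\in\mathcal M$ for small $\alpha$. It equals $C_{0,g}$ for $s\le-1$ and $C_{\alpha,g}$ for $s\ge1$.

Fix either point $x$ in (1.6). Put $d=d_g(x,0)$, $d'=d_g(x,\alpha)$ and $\varepsilon=(R+1)\|\alpha\|$. By (D3) and (1.5), the rule applied to $T(\cdot-x)$ gives $d$ and $d'$ at the two corresponding test points. Hence (D1) and (1.5) yield
$$\|d'-d\|^2\le-(R+1)\langle d+d',(0,\alpha)\rangle\le\varepsilon\,(2\|d\|+\|d'-d\|).$$
Therefore
$$\|d'-d\|\le\varepsilon+\sqrt{2\varepsilon\|d\|}.$$

The two choices of $x$ differ by $W(1,\alpha)$, so they give the same $d'$. They give $d=d_g((0,u),0)$ and $d=d_g((0,u+t),0)$, respectively, and these vectors do not depend on $R,W$. Letting $R/W\to0$, we find that they are equal.

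The set $K\cap\mathbb Q^2$ generates the group $\mathbb Q^2$. Thus $d_g((0,t),0)=(0,F(g))$ for all rational $t$. Replacing $g$ by $g_t$ gives $D_{C_{0,g}}(0,t)=(0,F(g_t))$. Now (i) follows from (D1). □

## 2. MAIN RESULTS

We begin with translations. Write $S^t=S(\cdot+t)-t$.

**Theorem 2.1.** *Let $\dim H\ge2$ and $\ell>1$. No predictor satisfies $\Phi_{S^t}=(\Phi_S)^t$ for all $S\in\mathcal P_\ell$ and $t\in H$.*

*Proof.* Suppose that one does. Take $V=\mathbb R^2$ in (1.4) and put $F(g)=D_g0$.

We first construct a decision tree computing $F$. For all $g\in\mathcal G$ fitting a record $\tau$, the run at $0$ is the same until it first names a point outside $\tau$. Use this point as the query of $\tau$, and make $\tau$ a leaf if there is no such point. By the Arzelà–Ascoli theorem, all records on an infinite branch would be fitted by a single $g\in\mathcal G$. The run for that $g$ would not stop. Hence there is no infinite branch.

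By assumption, $F(g_t)=D_gt$. Conditions (i) and (ii) of Lemma 1.3 follow from (D1) and Lemma 1.5. Thus $F(g)=0$ for some $g$, contrary to Lemma 1.4. □

The next theorem requires neither symmetry nor a bound on the number of evaluations.

**Theorem 2.2.** *Let $\dim H\ge3$, $\ell>1$ and $0<a<b$. Every predictor satisfies*
$$\liminf_{R\to\infty}\varrho(R)/R>0 .$$

*Proof.* Otherwise $\varrho(N)/N\to0$ along a sequence $N\to\infty$. Consider the rule (1.4) on $V=\mathbb R^3$, and fix $g,u,t$ as in Lemma 1.6. Put $R=\varrho(N)+1$ and $W=N/3$. For large $N$, the four test points in (1.6) have norm at most $N$. By Lemma 1.4, their runs are runs on moderate pairs, so $R$ is a radius for each.

By Lemma 1.6, $F$ satisfies (i) and (ii). An evaluation of $C_{0,g}$ is an evaluation of $g$, so the construction in Theorem 2.1 gives a decision tree computing $F$. Lemma 1.3 now contradicts Lemma 1.4. □

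We next allow evaluations at arbitrary distances.

**Theorem 2.3.** *Let $\dim H\ge3$, $\ell>1$ and $0<a<b$. Suppose that a predictor satisfies $\|x-\Phi_Sx\|\ge c$ on all moderate pairs, for some $c>0$. Then its number of evaluations is unbounded on the moderate pairs.*

*Proof.* Suppose that $k$ evaluations always suffice on moderate pairs, and use (1.4) on $V=\mathbb R^3$. We shall answer distant queries by a fixed background mapping and pass to a limit rule to which Lemma 1.6 applies.

*Step 1. The background.* For $z\in V$ and $n\ge0$, put $z_n=2^n\lfloor2^{-n}z\rfloor$, coordinatewise. With $\theta(s)=\min\{1,(s-1)_+\}$, define
$$E_z(y)=L\Big[y-z_0+\sum_{n\ge0}\theta\Big(\frac{\|y-z_{n+1}\|}{8\cdot4^n}\Big)(z_n-z_{n+1})\Big].$$
Both $\|z-z_n\|$ and $\|z_n-z_{n+1}\|$ are at most $2^{n+1}$. Hence the series is locally finite, vanishes at $z$ and is $\frac12$-Lipschitzian. Consequently,
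$$\operatorname{Lip}E_z\le2L,\qquad\nabla E_z\ge L/2,\qquad\|E_z(z)\|\le2L .$$
Far from $z$ the first $n$ terms telescope, so
$$z_n=z'_n\quad\Longrightarrow\quad E_z=E_{z'}\ \text{ outside }B(z,32\cdot4^n). \tag{2.1}$$

Put $A_\sigma(s,u)=(s,u-s\sigma)$. Choose $\sigma_0>0$ such that
$$\|A_\sigma^{\pm1}\|\le\min\{\sqrt2,\ a'/a,\ b/b'\},\qquad\sigma\in[0,\sigma_0)^2 .$$
For $\xi=(z,\sigma)\in\Xi:=V\times[0,\sigma_0)^2$ and $T\in\mathcal M$, write
$$T^\xi y=A_\sigma^*T(A_\sigma(y-z)),\qquad x^\xi=z+A_\sigma^{-1}x .$$

Given $T$ and $R\ge1$, apply Lemma 1.1 to $T^\xi+L\Pi_{B(z,R)}$ and $E_z$, with center $z$, $r=2R$ and $C\varepsilon=L/2$. The constant $C$ can be taken independent of $\xi$. We obtain a monotone $8L$-Lipschitzian mapping $\widetilde T^\xi$ such that
$$\widetilde T^\xi=T^\xi\ \text{ on }B(z,R),\qquad\widetilde T^\xi=E_z\ \text{ outside }B(z,R'), \tag{2.2}$$
where $R'$ is independent of $\xi$. By Brouwer's theorem, it has a zero in $B(z,R'+5)$.

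*Step 2. Limit rules.* Let $\omega$ be an ultrafilter on $\Xi$. "For most $\xi$" will mean on a set belonging to $\omega$. Given $T\in\mathcal M$ and $x$ with $a'\le\|Tx\|\le b'$, start the procedure at $x^\xi$ for every $\xi$.

Successively for $j=1,\dots,k$, let $y_j(\xi)\in V$ be the $j$th query, or $x^\xi$ if the run has stopped. Call $j$ *near* if $\lim_\omega\|y_j(\xi)-x^\xi\|$ is finite. Answer by $T^\xi$ if $j$ is near, and by $E_z$ otherwise. Let $r_\omega(T,x)$ be $1$ plus twice the largest of these finite limits, with $\max\emptyset=0$.

If $R$ is sufficiently large, then for most $\xi$ these answers are those of $\widetilde T^\xi$ in (2.2). The run is then a run on a moderate pair and stops within $k$ evaluations. Its output $d(\xi)$, normalized as in (1.4), satisfies
$$c/2\le\|d(\xi)\|\le R'+5+2\|x\| .$$
We may therefore define
$$D^\omega_Tx=\lim_\omega\tfrac12(A_\sigma^*)^{-1}d(\xi)\ne0 .$$

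This is a rule. For (D1) and (D2), choose $R$ large enough for both runs, or for the run and the given zero. Then apply Lemma 1.4 to $\widetilde T^\xi$ and use $\|A_\sigma^{-1}\|^2\le2$. For (D3), a change of $T$ outside $B(x,r_\omega(T,x))$ leaves the run unchanged for most $\xi$.

The functional $F^\omega$ associated with this rule is computed by a decision tree. Indeed, consider the runs for $(C_{0,g},0)$, where $g$ fits a record $\tau$ flatly. For each near index $j$, let $u_j$ be the planar component of $\lim_\omega A_\sigma(y_j(\xi)-z)$. If $u_j$ occurs in $\tau$ with value $w$, the answer is exactly $A_\sigma^*(0,w)$ for most $\xi$. Hence the first $u_j$ outside $\tau$ does not depend on the flat fit $g$. Use it as the query of $\tau$. If there is no such $u_j$, then $F^\omega(g)$ does not depend on the flat fit, and $\tau$ is a leaf. This tree has depth at most $k$.

*Step 3. A random ultrafilter.* Take translation-invariant means on the bounded functions on $V$ and on $[0,\sigma_0)^2$, the latter regarded as a torus. Averaging first in $z$ and then in $\sigma$ gives a mean on $\ell^\infty(\Xi)=C(\beta\Xi)$. By the Riesz theorem, it is represented by a regular Borel probability measure $\mathbb P$ on the ultrafilter space $\beta\Xi$.

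The function $\omega\mapsto r_\omega(T,x)$ is finite and Borel. To see this, note that there are only $2^k$ patterns of near indices. For each fixed pattern, the query distances are functions of $\xi$, and their limits depend continuously on $\omega$, with values in $[0,\infty]$.

Fix $g\in\mathcal G$. We claim that the test $T=C_{\alpha,g}(\cdot-x)$ satisfies
$$\mathbb P\{r_\omega(T,x)>R\}\le\mathbb P\{r_\omega(C_{0,g},0)>R\}+2\|\alpha\|/\sigma_0 . \tag{2.3}$$
The map $\Theta(z,\sigma)=(x^\xi,\sigma+\alpha\bmod\sigma_0)$ preserves the mean, so its extension to $\beta\Xi$ preserves $\mathbb P$. Reduction modulo $\sigma_0$ is needed only on two strips, of total mean at most $2\|\alpha\|/\sigma_0$. Off these strips,
$$T^\xi=(C_{0,g})^{\Theta\xi},\qquad x^\xi=0^{\Theta\xi}.$$

Moreover, the set where $z_n\ne(x^\xi)_n$ lies in three periodic families of slabs and has mean $O(2^{-n}\|x\|)$. Thus, for almost every $\omega$, there is an $n$ such that $z_n=(x^\xi)_n$ for most $\xi$. By (2.1), the two backgrounds then give the same answers at all indices that are not near. If $\omega$ does not contain the union of the strips, induction on $j$ gives $r_\omega(T,x)=r_{\Theta\omega}(C_{0,g},0)$. This proves (2.3).

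*Step 4. Conclusion.* Fix $g,u,t$ as in Lemma 1.6, and let $\varepsilon>0$. Choose $R\ge1$ such that $\mathbb P\{r_\omega(C_{0,g},0)>R\}<\varepsilon$. By (2.3), all four tests in (1.6) have $r_\omega\le R$ with probability at least $1-4\varepsilon-O(1/W)$. Hence this occurs for infinitely many integers $W$ with probability at least $1-4\varepsilon$.

Since $\varepsilon$ is arbitrary and there are only countably many triples $(g,u,t)$, almost every rule $D^\omega$ satisfies the hypothesis of Lemma 1.6. Lemma 1.3 then gives $F^\omega(g)=0$ for some $g$. This contradicts Step 2. □

Finally, the linear order in Theorem 2.2 cannot be improved. The construction uses Minty's description [12] of the zeros of a continuous monotone mapping by linear inequalities.

**Theorem 2.4.** *Let $H$ be finite-dimensional and $\ell>1$. There is a predictor such that, for all $0<a<b$, its reach satisfies $\varrho(R)\le2R+O(\log R)$ as $R\to\infty$.*

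*Proof.* Let $Z_n\subset B(0,n)$ be a finite $1/n$-net of that ball. Put $T=I-S$ and
$$\varphi_N(u)=\max_{n\le N}\ \max_{z\in Z_n}\frac{\langle Tz,u-z\rangle_+}{2^n(1+\|Tz\|)},\qquad\varphi=\sup_N\varphi_N .$$
These functions are convex and $1$-Lipschitzian, and they vanish at every zero of $T$.

Suppose that $a\le\|Tx\|\le b$. The point $y=x-Tx/(2+2\ell)$ satisfies $\langle Ty,x-y\rangle\ge a^2/(4+4\ell)$ and $\|Ty\|\le3b/2$. Approximating $y$ by a net point, we find $n_0,c_0>0$, depending only on $a,b,\ell$, such that
$$\varphi_N(x)\ge c_0\,2^{-\|x\|}\qquad\text{for }N\ge\|x\|+n_0 . \tag{2.4}$$
Since $a,b$ are arbitrary, $\varphi$ vanishes exactly on $\mathrm{Fix}(S)$. Define
$$\Phi_Sx=\operatorname{argmin}_u\{\varphi(u)^2+\|u-x\|^2\}.$$
This proximal mapping is nonexpansive. Its fixed-point set is $\mathrm{Fix}(S)$ whenever the latter is nonempty.

To compute it, return $x$ if $Sx=x$. Otherwise, for $N=1,2,\dots$, find the minimizer $u_N$ of $\varphi_N^2+\|\cdot-x\|^2$, and stop when
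$$\varphi_N(u_N)\ge2^{-N}(\|u_N\|+N).$$
The right-hand side bounds all omitted terms at $u_N$. Thus $\varphi(u_N)=\varphi_N(u_N)$, and $\varphi\ge\varphi_N$ gives $u_N=\Phi_Sx$.

Optimality of $u_N$ implies
$$\|x-u_N\|\le\varphi_N(u_N)\le\varphi_N(x)\le\|x\|+1,$$
and hence $\varphi_N(x)\le2\varphi_N(u_N)$. The procedure has therefore stopped once $\varphi_N(x)\ge2^{1-N}(2\|x\|+1+N)$. By (2.4), this holds for some $N\le\|x\|+O(\log(2+\|x\|))$. All queries lie within distance $\|x\|+N$ of $x$. □

**Remark 2.1.** These results relate to [4] and [7] as follows.

(1) The step (1.1) is local, commutes with translations and preserves the order of the residual. Theorems 2.1–2.3 give an obstruction to explicit computation for each property, the last one when the number of evaluations is bounded. They do not exclude convergent explicit algorithms based on quasi-nonexpansiveness, such as those in [8, 10].

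(2) The counterexamples in [7] treat specific formulas. Theorem 2.2 covers arbitrary finite inner loops, line searches and coordinate-dependent grids, provided that their reach is sublinear.

(3) Auxiliary variables with a linear encoding do not avoid Theorem 2.2. Let $A:H\to H_2$ be a nonzero bounded linear operator into a Hilbert space. Suppose that, whenever $\mathrm{Fix}(S)\ne\emptyset$, a nonexpansive mapping $\Psi_S$ of $H_2$ satisfies $A^{-1}(\mathrm{Fix}(\Psi_S))=\mathrm{Fix}(S)$. Following the split construction of [3], put
$$\Phi_S=I+\|A\|^{-2}A^*(\Psi_S-I)A .$$
This mapping is nonexpansive because $I-\Psi_S$ is $\frac12$-cocoercive. Its fixed-point set is $\mathrm{Fix}(S)$ because
$$2\|A\|^2\langle x-\Phi_Sx,x-p\rangle\ge\|Ax-\Psi_SAx\|^2,\qquad p\in\mathrm{Fix}(S).$$
Hence, if $\dim H\ge3$, any procedure that always stops and computes $\Psi_SAx$ has at least linear reach. This includes multistep methods with $Ax=(x,\dots,x)$, in any fixed equivalent Hilbert norm.

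(4) The dimension bound in Theorem 2.1 is sharp, since $I-(I-S)/(1+\ell)$ is a predictor on $\mathbb R$. We do not know whether Theorems 2.2 and 2.3 hold in dimension two, or whether the lower bound $c$ can be omitted in Theorem 2.3.
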